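# Best Arm Identification with Distributed Players: The Worst-Case Broadcast Cost of Matching Centralized Error Exponents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group of $M$ players shares $n$ pulls of $K$ Bernoulli arms and pays one unit per broadcast. We ask what fraction of the error exponent of an arbitrary centralized algorithm the group can keep, on every instance, with at most $B$ broadcasts. The answer changes when $B$ is of order $MK$. As $K$ grows, $o(MK)$ broadcasts guarantee at most $\frac{M+1}{2M}+o(1)$, which for odd $M$ is what a single majority vote gives. With $\omega(MK)$ broadcasts the fraction tends to one.

The impossibility result uses means exponentially close to 0 and 1. With all means near $1/2$, a constant fraction is still lost unless $B=\Omega(K^{1/5})$. Both lower bounds use centralized algorithms tailored to a known finite set of instances. If only the expected number of broadcasts is charged, then $1+o(1)$ broadcasts, as $n\to\infty$, preserve the full exponent of any algorithm.

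## 1. INTRODUCTION

- A large Web experiment runs in several data centers, each of which sees part of the traffic. Ideally one would design the experiment for a single site and then distribute it, with little communication and no loss of reliability.
- The manuscript [1] models this as best arm identification by $M$ players who pay for each broadcast. It studies two distributed versions of successive elimination. One communicates only at the end, and the other after each of the $K-1$ phases. For two players it concludes that the first already attains the centralized error exponent.
- We ask how many broadcasts are needed to distribute *every* centralized algorithm. The two communication scales of [1] turn out to be the relevant ones. With $2M$ broadcasts, a majority vote keeps slightly more than half of the exponent (Theorem 1). With a large multiple of $MK$, almost all of it is kept (Theorem 2).
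- Our main result is that, in the worst case, essentially nothing is gained between these scales. As $K\to\infty$, no protocol with $o(MK)$ broadcasts guarantees more than the fraction $\frac{M+1}{2M}+o(1)$ (Theorem 3). Messages may be arbitrarily long, their timing may depend on the data, and silence may carry information. The constant is exact for every odd $M$ and as $M\to\infty$.
- That construction needs extreme means. A second one shows that polynomially many broadcasts are still needed to avoid a constant-factor loss when all arms are nearly fair coins, even for two players (Theorem 4).
- This communication is needed only on rare executions. The protocol of Theorem 2 typically makes a single broadcast.
- The lower bounds concern structured problems. The instance belongs to a known finite set, and some arms carry information about others. They make no claim about successive elimination itself.

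## 2. PROBLEM SETUP

An instance is a vector $\mu\in(0,1)^K$ of Bernoulli means with a unique best arm. There are $M\ge2$ players, who may share randomness. In rounds $t=1,\ldots,n$ they take turns in round-robin order. The player whose turn it is pulls an arm $I_t$ and privately observes an independent reward.

Each pull is followed by finitely many speaking slots, assigned to players in advance. In its slot a player either stays silent or broadcasts a message of any length. Everyone hears the message at once. A *$B$-protocol* never makes more than $B$ broadcasts, whatever the budget and the rewards. At the end each player names an arm, and the protocol errs unless all name the best one.

A *centralized algorithm* is a single player with all $n$ pulls. Algorithms and protocols may depend on $n$. If $A$ has error probability $e_n(\mu)$, its exponent is

$$E_A(\mu)=\liminf_{n\to\infty}-\tfrac1n\log e_n(\mu).$$

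Let $\rho(M,K,B)$ be the supremum of those $\rho\in[0,1]$ for which every centralized algorithm $A$ admits a $B$-protocol $D$ with

$$E_D(\mu)\ge\rho\,E_A(\mu)\quad\text{for all }\mu .$$

Thus the limit in $n$ is always taken before any limit in $K$ or $M$.

## 3. BACKGROUND AND PREVIOUS RESULTS

### 3.1 Distributed Best Arm Identification

Earlier work mostly compares protocols with gap-based bounds, such as that of [2] for the elimination algorithm used in [1]. Up to logarithmic factors, Hillel et al. [3] show that one exchange gives a speed-up of $\sqrt M$ at constant error probability, and that this is optimal. Tao, Zhang and Zhou [4] obtain nearly linear speed-up with $O(\log M)$ rounds of communication, and show that $\Omega(\log M/\log\log M)$ rounds are needed. Karpov and Zhang [5] obtain nearly linear speed-up with $O(M\log^2K)$ words and prove a lower bound of $\tilde\Omega(M)$ bits. Their $\Omega(MK)$ lower bound requires players who face different reward distributions.

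The round lower bounds of [3, 4] concern budgets at which one player cannot succeed alone. Here each player's budget tends to infinity and all players face the same arms. We know of no earlier lower bound for interactive protocols that grows with $K$ in this regime.

### 3.2 Batching, Silence and Agreement

Komiyama, Tsuchiya and Honda [6] approach the optimal centralized minimax exponent with batched algorithms, by storing rewards in one queue per arm. With $R+K-1$ batches their queues cost a factor $R/(R+K-1)$. Theorem 2 borrows these queues. It combines them with a rule familiar from distributed monitoring [7] and event-triggered inference [8]: speak only when local data depart from a shared reference.

Our hard instances are controlled sensing problems in the sense of [9]. The penalties in Section 4.3 count unlikely rewards much as Rényi–Ulam games count lies [10]. Changing one player's view at a time, as in Lemma 2, comes from the impossibility proof for consensus [11].

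## 4. ALGORITHMS AND ANALYSIS

### 4.1 Simple Distributed Voting

The baseline is the standard majority vote. Let $M'=2\lfloor M/2\rfloor+1$.

- If $M$ is odd, each player runs an independent copy of $A$ and broadcasts its answer.
- If $M$ is even, each player divides its pulls into $M+1$ equal parts. Player $m$ uses its $m$th part to continue one additional run of $A$, and broadcasts what it observed there. It uses the other $M$ parts for its own run, whose answer it also broadcasts.
- The players select the most frequent of the $M'$ answers, with a fixed tie rule.

**Theorem 1** *If $B\ge2M$, then $\rho(M,K,B)\ge\frac{M'+1}{2M'}$.*

*Proof.* The $M'$ runs are independent, and each has $n/M'-O(1)$ pulls. If each errs with probability $e$, the vote errs with probability at most $2^{M'}e^{(M'+1)/2}$. ∎

### 4.2 Simulation with One Typical Broadcast

Fix an integer $J>K$. Divide the budget into $J+K$ blocks of $b=\lfloor n/(M(J+K))\rfloor$ pulls per player, and let $\Delta=\lceil b^{2/3}\rceil$.

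- In block $a\le K$, player 1 pulls arm $a$. After these blocks it broadcasts the reward totals $g_1,\ldots,g_K$ in one message.
- All players run a common copy of $A$ with budget $n'=(J-K)Mb$. It reads its rewards from one queue per arm.
- When $A$ requests an arm $a$ whose queue is empty, everyone spends the next block on $a$. A player with reward total $S$ broadcasts it only if $|S-g_a|>\Delta$.
- For each player, put $\hat S=S$ if it spoke and $\hat S=g_a$ otherwise. Using the shared randomness, append to the queue a uniformly random binary string of length $b$ with $\hat S$ ones.

**Theorem 2** *This is a $(JM+1)$-protocol $D$ with*

$$E_D(\mu)\ge\frac{J-K}{J+K}\,E_A(\mu)\quad\text{for all }\mu .$$

*Hence $\rho(M,K,B)\to1$ whenever $B/(MK)\to\infty$. If instead $J=J_n\to\infty$ with $J_n\le\sqrt n$, then $E_D\ge E_A$ everywhere. In both cases, on each instance the expected number of broadcasts tends to 1 as $n\to\infty$.*

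#### 4.2.1 Error Probability Analysis

The queues require at most $n'/(Mb)+K=J$ blocks, so the budget and the broadcast limit are respected.

Let $\mu_0=\min_a\min\{\mu_a,1-\mu_a\}$. Adjacent probabilities of the binomial variable $S$ differ by a factor of at most $b/\mu_0$. Since $|\hat S-S|\le\Delta$, conditionally on the past

$$\Pr(\hat S=k)\le C\Pr(S=k),\qquad C=(2\Delta+1)(b/\mu_0)^{\Delta}.$$

So each appended string is at most $C$ times as likely as it would be for $b$ real pulls. There are at most $JM$ strings, and $JM\log C=O(nb^{-1/3}\log b)=o(n)$. The error probability of $D$ is therefore at most $e^{o(n)}$ times that of $A$ with budget $n'$. This gives both exponent bounds.

Any broadcast after the first requires the speaker's total, or some $g_a$, to deviate from its mean by more than $\Delta/2$. By Hoeffding's inequality, the expected number of such broadcasts is at most $2JM(K+1)e^{-\Delta^2/(2b)}$, which tends to zero. ∎

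### 4.3 Optimality of Voting Below $MK$ Broadcasts

**Theorem 3** *Let $K\to\infty$, let $M\ge2$ be fixed or vary with $K$, and let $B=o(MK)$. Then*

$$\rho(M,K,B)\le\frac{M+1}{2M}+o(1).$$

*If also $B\ge2M$, equality holds when $M$ is odd or $M\to\infty$.*

The last claim follows from the first and Theorem 1. By passing to subsequences, it suffices to prove the bound for fixed $M$ and for $M\to\infty$.

Let $L=\lfloor(K-2)/2\rfloor$. Arrange $2L$ arms as a ladder, where arm $(i,\sigma)$ lies in layer $i\in\{1,\ldots,L\}$ and lane $\sigma\in\{+,-\}$. Two further arms are the *finalists* $+$ and $-$. Fix $q,\eta\in(0,1/2)$. There are $2L$ instances $\mu^{i,\sigma}$:

- arm $(i,-\sigma)$ has mean $1-q$;
- the arms $(k,\sigma)$ with $k\ge i$ have mean $q^{1/\eta}$;
- finalist $\sigma$ has mean $1-q/2$ and is the best arm;
- every other arm has mean $1/2$.

The centralized algorithm $A$ walks down the ladder, starting in lane $+$. In each layer it pulls the arm of its current lane $m=\lfloor n/L\rfloor$ times, and changes lanes if it sees at least $\eta m$ ones. It outputs the finalist of its last lane.

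#### 4.3.1 Error Probability Analysis

Under $\mu^{i,\sigma}$, the walk errs only if it fails to change lanes at $(i,-\sigma)$, or changes lanes at some $(k,\sigma)$ with $k\ge i$. Each of these events has probability at most $2^mq^{(1-\eta)m}$. Hence

$$E_A(\mu^{i,\sigma})\ge\frac{(1-\eta)\log(1/q)-\log2}{L}.\tag{1}$$

Now fix a $B$-protocol and its randomness. We let an adversary choose the rewards, always returning 1 outside the ladder. Define the *penalty*

$$C(i,\sigma)=\#\{\text{zeros from }(i,-\sigma)\}+\eta^{-1}\,\#\{\text{ones from }(k,\sigma),\ k\ge i\}.$$

Every reward not counted here has probability at least $1/2$ under $\mu^{i,\sigma}$. The whole reward sequence therefore has probability at least $2^{-n}q^{C(i,\sigma)}$.

Suppose the adversary can always end with $\min_iC(i,\sigma)\le C_n$ for both signs $\sigma$. The protocol's answer is wrong for one of the signs. Averaging over its randomness, some instance has error probability at least $2^{-n}q^{C_n}/(2L)$. Comparing with (1) and letting $q\to0$ gives

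$$\rho(M,K,B)\le\limsup_{n\to\infty}\frac{L\,C_n}{(1-\eta)\,n}.\tag{2}$$

To approach this limit, $\log(1/q)$ must be large compared with $K$.

#### 4.3.2 The Adversary

The centralized walk pays for one lane in each layer. The adversary will make the players pay for both, except for about one player's share of the work.

Fix a positive integer $h$. The *deficit* of a ladder arm is $(h-\text{number of zeros it has returned})_+$. The arm is *open* if its deficit is positive. A *position* is a pair of layers $(\alpha_+,\alpha_-)$ such that:

- the arms $(\alpha_+,+)$ and $(\alpha_-,-)$ are open;
- no arm in a layer $\ge\min\{\alpha_+,\alpha_-\}$ has returned a one.

In a position, $C(\alpha_{-\sigma},\sigma)\le h$ for both signs. The initial position is $(1,1)$.

The execution is divided into *epochs*, each starting in a position. Write $j=\max\{\alpha_+,\alpha_-\}$. Each player is assigned a *view* $\sigma$ for the epoch. It receives ones from $(\alpha_\sigma,\sigma)$ and zeros from every other ladder arm.

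Let $p_\sigma$ be the first layer after $j$ in which lane $\sigma$ is currently open, or $L+1$ if there is none. The *gap* is the total deficit of the layers strictly between $j$ and $\max\{p_+,p_-\}$. After an epoch the adversary does one of two things.

- **Advance.** It takes $(p_+,p_-)$ as the next position.
- **Wait in view $\sigma$**, which is allowed if $p_\sigma>p_{-\sigma}$. It gives everyone view $\sigma$ until the gap equals 1, and then advances.

During a wait each pull lowers the gap by at most one, so $p_\sigma>p_{-\sigma}$ continues to hold. Call the pulls made in view $-\sigma$ during the preceding epoch the *stray pulls* of the wait.

**Lemma 1** *Suppose that there are at most $R$ epochs, that the gaps at the advances sum to at most $\Gamma$, and that each wait has at most $z$ stray pulls. If*

$$2h(L-R-1)>n+\Gamma,\tag{3}$$

*then every advance reaches a position, and one may take $C_n=h+z/\eta$.*

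*Proof.* The total deficit of layers $1,\ldots,j$ is initially $2h$, and each advance adds at most its gap plus $2h$. If an advance had $\max\{p_+,p_-\}=L+1$, the whole ladder would have deficit at most $2h(R+1)+\Gamma$. Its deficit is at least $2hL-n$, so (3) excludes this. No ones have been returned beyond layer $j$, so $(p_+,p_-)$ is a position.

If the budget ends with an advance, both signs have a penalty at most $h$. Suppose it ends during a wait in view $\sigma$. Then $C(p_{-\sigma},\sigma)\le h$. Also $C(\alpha_\sigma,-\sigma)\le h+z/\eta$, because only stray pulls have increased it since the epoch began. ∎

The next lemma is where the lack of communication is used. Call a set of players *free* in an epoch if the epoch's public transcript does not depend on their views, the other views being fixed. The pulls of a free player then depend only on its own view.

**Lemma 2** *Suppose each player makes at most $\tau$ pulls in the epoch. The views of the free players can be chosen so that either the final gap is at most $\tau$, or they all have the same view $\sigma$ and $p_\sigma>p_{-\sigma}$.*

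*Proof.* Start with all free players in view $-$, and change them to view $+$ one at a time. If $p_+=p_-$ in any of these assignments, its gap is zero. Assume that this never happens and that the second alternative fails. Then $p_-<p_+$ in the first assignment, and $p_+<p_-$ in the last.

So there are consecutive assignments $x,x'$ with $p_-<p_+$ in $x$ and $p'_+<p'_-$ in $x'$. By symmetry, suppose $p_+\le p'_-$. The gap of $x$ is the deficit of lane $-$ strictly between $j$ and $p_+$. In $x'$ these arms have no deficit. The two executions differ only in one player's pulls, so the gap of $x$ is at most $\tau$. ∎

Fix $\varepsilon\in(0,1/10)$ and set $\eta=\varepsilon$. In the next two subsections, $O(1)$ means bounded as $n\to\infty$.

#### 4.3.3 A Fixed Number of Players

Let $w=\lceil\varepsilon n/(MB+1)\rceil$. At the start of an epoch, simulate every player under both views for $w$ rounds, assuming that it hears no broadcast. All epochs and simulations are cut short if the budget ends.

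*Case 1: nobody would speak.* Let the epoch last $w$ rounds. All players are free. Lemma 2 gives either a wait with no stray pulls, or an advance with gap at most $1+(\text{epoch length})/M$.

Otherwise, let $\sigma$ be a view under which the earliest broadcast occurs. Giving everyone view $\sigma$ produces this broadcast. Consider that execution, stopped at the broadcast. Let $I$ be the set of layers strictly between $j$ and its $p_{-\sigma}$, and let $d$ be its deficit in lane $\sigma$ within $I$.

*Case 2: $d\le Mw$.* Use this execution as the epoch. If $p_\sigma>p_{-\sigma}$, wait in view $\sigma$. Otherwise advance, with gap $d$. This case uses up a broadcast, so it occurs at most $B$ times.

*Case 3: $d>Mw$.* At the start of the epoch, lane $\sigma$ has deficit more than $Mw$ in $I$. Lane $-\sigma$ has deficit at most $w$ there, since at most $w$ pulls sufficed to remove it. Give everyone view $-\sigma$ for $Mw$ rounds, whatever they broadcast. Afterwards lane $\sigma$ is still open somewhere in $I$. If now $p_{-\sigma}>p_\sigma$, wait in view $-\sigma$. Otherwise advance. The gap is then at most $w$, which is $1/M$ of the length of an uncut epoch.

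There are no stray pulls. Allowing for one cut epoch, we may take

$$R=\frac{MB+1}{\varepsilon}+B+1,\qquad \Gamma=\frac nM+R+(MB+1)w=\Big(\frac1M+\varepsilon\Big)n+O(1).$$

Here $R=o(L)$, since $M$ is fixed and $B=o(K)$. Choose the least $h$ satisfying (3). Then Lemma 1 and (2) give

$$\rho\le\frac{1+1/M+\varepsilon}{2(1-\varepsilon)\,(1-(R+1)/L)}.$$

Let $K\to\infty$ and then $\varepsilon\to0$.

#### 4.3.4 A Growing Number of Players

Let $w=\lceil n/(\varepsilon L)\rceil$ and $s=\lceil\varepsilon^3M\rceil$. An epoch now ends after $w$ rounds, at its $s$th broadcast, or with the budget, whichever comes first.

Build its transcript slot by slot, simulating each unassigned player under both views. When such a player would speak under some view, assign it that view for the whole epoch. Its earlier silence is consistent with this choice. At most $s$ players are assigned in this way. The others are silent under both views, so they are free.

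Apply Lemma 2, and advance or wait accordingly. We may take

$$R=\varepsilon L+\frac Bs+1,\qquad\Gamma=\frac nM+R,\qquad z=s\Big(\frac wM+1\Big).$$

For large $M$ and $K$ we have $s\le2\varepsilon^3M$ and, since $B=o(MK)$, also $R+1\le2\varepsilon L$. In particular $z/\eta\le2\varepsilon n/L+O(1)$. With the least $h$ satisfying (3), Lemma 1 and (2) give

$$\rho\le\frac1{1-\varepsilon}\left(\frac{1+1/M}{2(1-2\varepsilon)}+2\varepsilon\right).$$

Letting $\varepsilon\to0$ completes the proof of Theorem 3. ∎

### 4.4 Nearly Fair Coins

When means are bounded away from 0 and 1, showing different rewards to different players is no longer almost free for the adversary. A loss nevertheless remains.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $M\ge2$, $\delta>0$ and $B+1\le cK^{1/5}$. There are a finite set $\Theta$ of instances with all means in $[\frac12,\frac12+\delta]$, a centralized algorithm $A$, and $E>0$ such that $E_A\ge E$ throughout $\Theta$, while every $B$-protocol $D$ has $E_D(\mu)\le(1-c)E$ for some $\mu\in\Theta$.*

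Let $\zeta$ be the reciprocal of a sufficiently large absolute integer. Set

$$\beta=\zeta^2,\quad\lambda=\beta^5,\quad\varepsilon=\beta^6,\quad N=\frac{B+1}{\varepsilon},\quad W=\frac{2N}{\varepsilon}+N+3,$$

$$s_0=\frac{\varepsilon}{3N},\quad\theta=\frac{\varepsilon\sqrt{s_0}}2,\quad r=\frac\theta W,\quad k=6N+\lceil\theta^{-2}\rceil,\quad m=\lceil4/r^2\rceil .$$

Let $L$ be the least multiple of $10/\beta$ with $\varepsilon L\ge km$. For fixed $\zeta$, the numbers $W$, $k$ and $m$ are of orders $N$, $N$ and $N^3$. Hence $WL+2\le K$ if $c$ is small enough. From now on, constants in $O(\cdot)$ do not depend on $\zeta$.

An arm of *height* $y$ has mean $\frac12+\gamma y$, where $\gamma>0$ satisfies $4\gamma\le\delta$ and $64\gamma^2\le\varepsilon/4$. We use $WL$ arms as the *nodes* of a grid, with layers $1,\ldots,L$ and lanes $0,\ldots,W-1$. Two more arms are the finalists, and any remaining arms have height 0.

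Node heights are multiples of $r$ in $[0,2]$. A node of height $y>0$ is a *door*. Its *target* is lane $(y/r)\bmod W$, and its *size* is $(y-\theta)_+^2$. For any $s\in[s_0,1]$ and any target, there is a suitable height in $[\sqrt s+\theta,\sqrt s+2\theta)$. We call the result an *$s$-door*. It has size at least $s$ and height at most $(1+\varepsilon)\sqrt s$.

A *route* starts in lane 2 and passes through all layers in order. At a door it may move to the target lane or *skip* the door. Elsewhere it keeps its lane. Its sign is $-$ if it ends in lane 0, and $+$ otherwise.

The set $\Theta$ consists of the instances with at most $6N$ doors such that, for some sign $\sigma$:

- finalist $\sigma$ has height $3+\sqrt{\varepsilon/L}$, and the other finalist has height 3;
- every route of sign $-\sigma$ skips doors of total size at least $1-\varepsilon$.

With $u=\lfloor n/((1+\varepsilon)L)\rfloor$, the centralized algorithm $A$ walks through the grid from lane 2:

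- It pulls the current node $u$ times.
- If the empirical height exceeds $\theta$, it *inspects* the node with $mu$ further pulls and rounds their empirical height to the nearest multiple of $r$. If this value is positive, it moves to the corresponding target lane.
- It gives up if more than $k$ inspections are needed. Otherwise it outputs the sign of its route.

#### 4.4.1 Error Probability Analysis

The algorithm uses at most $(L+km)u\le n$ pulls. Put $\Lambda=2\gamma^2u$. By Hoeffding's inequality:

- a door of size $s$ fails to trigger an inspection with probability at most $e^{-\Lambda s}$;
- a node of height 0 triggers one with probability at most $e^{-\Lambda\theta^2}$;
- an inspection misreads the height with probability at most $2e^{-\Lambda}$.

An error requires a misread height, or at least $\theta^{-2}$ false triggers, or missing all the doors skipped by some route of the wrong sign. Rewards of different nodes are independent, and the number of cases does not depend on $n$. So throughout $\Theta$,

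$$E_A\ge E:=\frac{2\gamma^2(1-\varepsilon)}{(1+\varepsilon)L}.$$

Now fix a $B$-protocol, and let $n$ be a large multiple of $MN$. A *scenario* specifies a height $y_t(a)$ for each round $t$ and arm $a$. Generate the reward in round $t$ as $\mathbf 1\{\xi_t<\frac12+\gamma y_t(I_t)\}$, with independent uniform variables $\xi_t$. The *cost* of an instance with heights $y$ is

$$\frac1u\sum_{t=1}^n\big(y_t(I_t)-y(I_t)\big)^2 .$$

In our scenarios both finalists have height 3. All other arms have height 0, except that at most $3N$ nodes become doors. Each door is shown to each player from some round onward. The number of such scenarios is polynomial in $n$.

**Lemma 3** *For every value of the protocol's randomness and of $\xi_1,\ldots,\xi_n$, there is such a scenario in which each finalist is the best arm of some instance in $\Theta$ of cost at most $1-2\varepsilon$.*

We first deduce Theorem 4. The protocol errs on one of these two instances. By the pigeonhole principle there are a fixed scenario and a fixed $\mu\in\Theta$ such that, with inverse polynomial probability under that scenario, the answer is wrong for $\mu$ and $\mu$ has cost at most $1-2\varepsilon$.

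For $y,y'\in[0,4]$, the Kullback–Leibler divergence between arms of heights $y$ and $y'$ is at most $2\gamma^2(y-y')^2/(1-64\gamma^2)$. The log-likelihood ratio of the scenario to $\mu$ is the sum of these divergences plus a martingale with bounded increments. By Azuma's inequality, the martingale exceeds $n^{2/3}$ with superpolynomially small probability. A change of measure gives

$$e_n(\mu)\ge\exp\left(-\Lambda\,\frac{1-2\varepsilon}{1-\varepsilon/4}-o(n)\right).$$

Since $\Theta$ is finite, one $\mu$ satisfies this for infinitely many $n$. For that instance $E_D(\mu)\le(1-\varepsilon/2)E$. It remains to prove Lemma 3.

#### 4.4.2 The Adversary

Measure pulls in units of $u$ and call the result *load*. The total load lies between $L$ and $(1+2\varepsilon)L$. Let $a_v$ be the current load of node $v$.

Zone 1 consists of the first $0.9L$ layers, zone 3 of the last $\beta L$, and zone 2 of the rest. Split the players into two groups, each of size at most $2M/3$. Split the rounds into $N$ equal epochs of load $w$, so that $100\le w\le2\varepsilon L$. An epoch is *silent* if it contains no broadcast.

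During the first phase, the nodes reachable by routes form a tree. At the start of each epoch the adversary proceeds as follows.

- For each group $G$, it computes the loads $b^G$ that $G$ would place in the epoch if its members saw only the existing doors and heard no broadcast.
- It looks for a group $G$ and a reachable non-door node $v$ in zone 1 such that $a_v+b^G_v\le0.9$ and $b^G$ places at least $w/100$ on the proper descendants of $v$.
- If there is such a pair, it chooses one and sets a *trap*. It makes $v$ a $(\lambda/N)$-door whose target is the least loaded of the lanes $\ge3$ not yet in the tree. The other group sees the door immediately. Group $G$ sees it after the next broadcast or the end of the epoch, whichever comes first.

At least $2N/\varepsilon$ lanes are available, so the new lane has load at most $\varepsilon L/N$ when it is chosen.

The first phase stops at the first epoch boundary at which zones 1 and 2 together have load at least $(1-3\beta)L$. Their load is then at most $(1-2\beta)L$, and at most $4\beta L$ load remains to be placed. The adversary makes one last move, shown to everyone at once.

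- **(a)** Suppose zone 3 has load at least $\beta^2L$ outside lane 0. By averaging, some layer of zones 1 and 2 has no doors and total load at most $1-\beta/2$. Make each reachable node of this layer a $\beta^3$-door to lane 0.
- **(b)** Otherwise, suppose the lanes of the tree can be split into sets $S,S'$, each with load at least $\zeta L$ in zone 2. Some layer of zone 3 has load at most $\beta$ outside lane 0. Make its nodes in the lanes of $S$ into 1-doors to lane 0.
- **(c)** Otherwise, do nothing.

This creates at most $3N$ doors and $3N$ routes. No door lies in lane 0 or lane 1, and none has target 1.

#### 4.4.3 Proof of Lemma 3

The *exposure* of a door is the load it received while shown at height 0. A trap has exposure at most $0.9$. Let $P$ be the sum of $s$ times exposure over the adversary's $s$-doors. The traps contribute at most $\lambda$ to $P$. For a route $\pi$, let $g_\pi$ be the sum of $s$ over the $s$-doors it skips.

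Suppose, for a contradiction, that no instance in $\Theta$ with best arm $-\sigma$ has cost at most $1-2\varepsilon$. Using the final loads, consider the linear program

$$V=\min\Big\{\sum_va_vx_v:\ x\ge0,\ \ \sum_{v\in\pi}x_v\ge1-g_\pi\ \text{ for all routes }\pi\text{ of sign }\sigma\Big\},$$

whose variables are indexed by the non-door nodes on these routes.

A basic optimal solution has at most $3N$ nonzero entries. Truncate them at 1 and delete those below $s_0$. Each constraint is then violated by at most $\varepsilon$. Make every remaining $v$ an $x_v$-door, with target 0 if $\sigma=+$ and target 1 if $\sigma=-$.

That target lane contains no doors, so a route that takes a new door has sign $-\sigma$. The old and new doors therefore define an instance in $\Theta$ with best arm $-\sigma$. Its cost is at most $(1+\varepsilon)^2(P+V)+2\varepsilon$. It follows that $P+V\ge1-O(\varepsilon)$.

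By duality there is a *flow* $f_\pi\ge0$ on the routes of sign $\sigma$, sending at most $a_v$ through each non-door node $v$, such that

$$\sum_\pi f_\pi(1-g_\pi)\ge1-P-O(\varepsilon).\tag{4}$$

We may assume $f_\pi=0$ when $g_\pi\ge1$. Let $F=\sum_\pi f_\pi$. Define the *idle load* as the total load minus the flow summed over all non-door nodes. Each route has at least $(1-\varepsilon)L$ such nodes, so

$$1-P-O(\varepsilon)\le F\le1+O(\varepsilon),\qquad\text{idle load}\le(P+O(\varepsilon))L.\tag{5}$$

The first phase must have stopped. Otherwise $P\le\lambda$, and zones 1 and 2 would have load at least $F(1-\beta-\varepsilon)L>(1-3\beta)L$. We now rule out each last move.

**Move (a).** Here $P\le\lambda+(1-\beta/2)\beta^3$. If $\sigma=+$, every route in the flow has $g_\pi\ge\beta^3$. Then (4) and (5) give $\beta^4/2\le\lambda+O(\varepsilon)$, which is false. If $\sigma=-$, all the flow crosses zone 3 in lane 0. The idle load is then at least $\beta^2L$, contradicting (5).

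**Move (b).** Here $P\le\lambda+\beta$. If $\sigma=-$, the flow crosses zone 2 within $S$. If $\sigma=+$, it crosses within $S'$, since routes with $g_\pi\ge1$ carry no flow. Either way the idle load is at least $\zeta L$, contradicting (5).

**Move (c).** Here $P\le\lambda$, and the routes correspond one-to-one to the lanes of the tree. Since (b) did not apply, one lane held all but $2\zeta L$ of the tree's load in zone 2 when the first phase stopped. Let $\pi$ be its route.

Zone 2 has at least $0.09L$ layers, and at most $4\beta L$ load was placed later. So the other routes carry total flow $O(\zeta)$, and $f_\pi\ge1-O(\zeta)$. Consequently the load off $\pi$ is $O(\zeta L)$, and every non-door node of $\pi$ ends with load at least $0.9$.

We next show that many traps were set. Let

$$\Phi=\sum_v\min\{a_v,0.9\},$$

summed over the nodes of $\pi$ in zone 1 that never become doors. It starts at 0 and ends at $(0.81-\varepsilon)L$ or more. Load placed after the first phase contributes at most $4\beta L$. Load placed on lanes before they join the tree contributes at most $\varepsilon L$.

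Consider a silent epoch of the first phase in which no trap is set. Both groups place exactly their loads $b^G$. The currently reachable nodes of $\pi$ in zone 1 form an initial segment. Let $v_G$ be its first non-door node with $a_v+b^G_v\le0.9$, or a point past its end if there is none. Since no trap was set, $G$ places less than $w/100$ on the segment after $v_G$.

Take the group $G$ with the later $v_G$. Each non-door node before $v_G$ has $0.9-a_v<b_v^G$, so these nodes add at most $2w/3$ to $\Phi$. The whole segment therefore adds at most

$$\tfrac23w+1+\tfrac2{100}w\le0.7w.$$

Any other epoch adds at most $w$, and at most $B\le\varepsilon N$ epochs contain a broadcast. Since $wN\le(1+2\varepsilon)L$, at least $0.1N$ silent epochs have a trap.

In each such epoch, the trapped group places $w/100$ on nodes that can be reached only by skipping the trap. If $\pi$ does not skip it, this load is off $\pi$, which can happen in only $O(\zeta N)$ epochs. So $\pi$ skips $N_1\ge(0.1-O(\zeta))N$ traps, and there are $O(\zeta N)$ other traps. It follows that

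$$g_\pi=\lambda N_1/N\ge(0.1-O(\zeta))\lambda,\qquad P\le0.9\,g_\pi+O(\zeta\lambda).$$

On the other hand, (4) and (5) give $f_\pi g_\pi\le P+O(\varepsilon)$. Together these imply $(0.01-O(\zeta))\lambda\le O(\varepsilon)=O(\zeta^2\lambda)$, which is false for small $\zeta$. This proves Lemma 3 and Theorem 4. ∎

## 5. CONCLUDING REMARKS

For Bernoulli arms and large $K$, the worst-case number of broadcasts needed to keep nearly all of every centralized exponent is of order $MK$. Below that scale, a majority vote is asymptotically optimal for odd $M$ and for large $M$. A round of communication in the sense of [3, 4] uses at most $M$ broadcasts, and Theorem 2 uses $J+1$ rounds. The corresponding threshold is therefore of order $K$ rounds, for every $M\ge2$.

Both lower bounds hold even if the final decision is made with free access to all the data. The loss comes entirely from the players' inability to agree on which arms to pull.

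Three questions remain open.

- For fixed even $M$, Theorems 1 and 3 differ by $\frac1{2M(M+1)}$. For two players the fraction lies asymptotically between $2/3$ and $3/4$.
- For nearly fair coins, the threshold lies between orders $K^{1/5}$ and $MK$. The loss proved in Theorem 4 is also a very small constant.
- Our hard centralized algorithms need not be correct outside their finite sets of instances. We do not know whether comparable lower bounds hold for algorithms that have a positive exponent on every instance.
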